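\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\Eq}{eq}

\title{A Short Proof of the Unconditional Lower Bound\\ for the Active-Set Method in Almost-Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Bach, Disser, Huiberts, and Mosis: on a suitable $d$-dimensional polytope with $2d$ facets, and for each $\eps\in(0,1]$, some objective $|x_1|^{1+\eps}+\vec c^\top\vec x$ forces the active-set method through $2^d-1$ iterations under every pivot rule.
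The proof covers odd as well as even~$d$.

No new polytope has to be constructed, because a classical Klee--Minty cube suffices.
Its first coordinate numbers its vertices consecutively, and a telescoping sum shows that the square of this coordinate agrees with a linear function at every vertex.
One application of Taylor's formula then shows that the method can only advance from a vertex to the next one.
\end{abstract}

\section{Introduction}

A worst-case instance for a pivoting algorithm usually defeats one pivot rule.
To defeat all rules at once, it is enough to find a long run in which the algorithm never has a choice.
We show that the oldest worst-case polytope for the simplex method, the cube of Klee and Minty~\cite{KM}, produces such a run as soon as a single variable enters the objective with an exponent slightly above one.

The problem under consideration is to find a Karush--Kuhn--Tucker (KKT) point of
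\begin{equation}\tag{$\mathrm{LP}_\eps$}\label{LPeps}
\max\ |x_1|^{1+\eps}+\vec c^\top\vec x\quad\text{subject to}\quad A\vec x\le\vec b,
\end{equation}
and the algorithm is the active-set method, which extends the simplex method to nonlinear objectives (Section~\ref{sec:method}).

Disser and Mosis~\cite{DM25} gave an exponential lower bound for this method that is valid for all pivot rules.
They worked on the unit cube, with a polynomial objective whose degree grows with the dimension.
Bach, Disser, Huiberts, and Mosis lowered the degree to two~\cite{BDHMsoda} and then reached~\eqref{LPeps} for all $\eps\in(0,1]$~\cite{BDHM}.
Most of their proof is devoted to building, from deformed products~\cite{AZ} of polygons, a polytope whose vertices project to equally spaced points of a parabola.
We know of no other proof of their result.

\subsection*{Our results}

We reprove the main theorem of~\cite{BDHM}, which is stated there for even~$d$.

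\begin{theorem}[see Theorem~\ref{thm:details}]\label{thm:main}
For each $d\ge1$ there is a rational polytope $\mathcal P\subseteq\{\vec x\in\R^d: x_1>0\}$ with $2d$ facets that has the following property.
For each $\eps\in(0,1]$ there is a vector $\vec c_\eps\in\R^d$, rational if $\eps$ is, such that the active-set method, maximizing the convex function $f_\eps(\vec x)=|x_1|^{1+\eps}+\vec c_\eps^\top\vec x$ over $\mathcal P$ from a suitable vertex, takes exactly $2^d-1$ iterations to reach a KKT point under every pivot rule.
\end{theorem}

We keep the plan of~\cite{BDHM}: put the vertices over a parabola, tilt the objective so that only the next vertex lies in an improving direction, and work close to $x_1=1$, where $x_1^{1+\eps}$ is nearly quadratic.
The simplification comes from observing that a Klee--Minty cube already lies over a parabola.
Each of its vertices satisfies, for each~$i$, either $z_i-z_{i+1}=0$ or $z_i+z_{i+1}=m_i$, where $m_i$ is a constant and $z_{d+1}=0$.
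In both cases
\[
z_i^2-z_{i+1}^2=m_i\,(z_i-z_{i+1}),
\]
and summing over $i$ expresses $z_1^2$ as a linear function of the vertex.

This identity takes the place of the deformed-product theorem, the two families of normally equivalent polygons, and the long inductive computation in~\cite[Section~3.1]{BDHM}.
The second half of the argument also becomes shorter.
We shrink the cube uniformly, so no change of basis or parabola-preserving transformation is needed, and we never have to determine which vertices are adjacent.
Apart from Taylor's formula, we use only textbook facts about polyhedra.

\subsection*{Further related work}

Our cube is the variant of the Klee--Minty cube due to Kitahara and Mizuno~\cite{KiMi}, written in terms of partial sums of their variables.
They showed that their linear objective, which is our first coordinate, takes each of the values $0,\dots,2^d-1$ at exactly one vertex.
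Exponentially large two-dimensional shadows go back to Murty~\cite{Murty} and Goldfarb~\cite{Goldfarb}.
G\"artner, Helbling, Ota, and Takahashi~\cite{GHOT} proved, with a different projection, that the Klee--Minty cube has a shadow with $2^d$ vertices.

The geometric result closest to ours is that of Bogomolov, Fiorini, Maksimenko, and Pashkovich~\cite[Lemma~1]{BFMP}.
Using reflection relations~\cite{KP}, they obtain an extended formulation of logarithmic size for the convex hull of the points $(t,t^2)$, $t=1,\dots,n$.
For $n=2^d$, unrolling their recursion gives our cube up to an affine change of coordinates.
Lemma~\ref{lem:cube} below is therefore implicit in~\cite{BFMP,KiMi}; what we add is its direct verification and its use for Theorem~\ref{thm:main}.
The same repeated folding of a parabola underlies Yarotsky's sawtooth approximation of the square function~\cite{Yarotsky} and the formulations that Beach, Hildebrand, and Huchette~\cite{BHH} derive from it.

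\section{The active-set method}\label{sec:method}

Let $f\colon\R^d\to\R$ be continuously differentiable and let $\mathcal P=\{\vec x: A\vec x\le\vec b\}$ be a polytope.
Write $A_i$ for the $i$th row of $A$, and $\Eq(\vec x)$ for the set of indices of the inequalities that are tight at $\vec x\in\mathcal P$.
The improving feasible directions at $\vec x$ form the set
\[
\mathcal D(\vec x):=\{\vec u: A_i\vec u\le0\text{ for all }i\in\Eq(\vec x),\ \nabla f(\vec x)^\top\vec u>0\}.
\]
By Farkas' lemma, $\vec x$ is a KKT point exactly when $\mathcal D(\vec x)=\emptyset$.

We use the same algorithm \textsc{ActiveSet} as~\cite{BDHM,DM25}.
It starts from a point $\vec x\in\mathcal P$ with the active set $\mathcal A:=\Eq(\vec x)$ and repeats the following iteration as long as $\mathcal D(\vec x)\ne\emptyset$.
\begin{enumerate}
\item Choose $\vec u\in\mathcal D(\vec x)$ with $A_i\vec u=0$ for as many $i\in\mathcal A$ as possible.
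\item If $A_i\vec u<0$ for some $i\in\mathcal A$, delete one such index from $\mathcal A$.
\item If now $A_i\vec u=0$ for all $i\in\mathcal A$, replace $\vec x$ by $\vec x+\mu\vec u$, where
\[
\mu:=\inf\{\lambda\ge0:\vec x+\lambda\vec u\notin\mathcal P\text{ or }\nabla f(\vec x+\lambda\vec u)^\top\vec u\le0\},
\]
and, if $\nabla f(\vec x)^\top\vec u>0$ at the new point, add one index of $\Eq(\vec x)\setminus\mathcal A$ to $\mathcal A$.
\end{enumerate}
A \emph{pivot rule} is any way of making the choices in these steps.

A vertex is \emph{nondegenerate} if exactly $d$ inequalities are tight at it.
These are then linearly independent, so near the vertex $\mathcal P$ is an affine image of an orthant.
In particular, each of the $d$ inequalities defines its own facet, and the $d$ edge directions generate the cone of feasible directions.
As noted in~\cite{BDHM}, a convex objective makes the method move from vertex to vertex, like the simplex method.

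\begin{lemma}\label{lem:step}
Let $f$ be convex and let all vertices of $\mathcal P$ be nondegenerate.
Under any pivot rule, an iteration that begins at a vertex $\vec v$ with $\mathcal A=\Eq(\vec v)$ ends at a vertex $\vec w$ with $\mathcal A=\Eq(\vec w)$ and $\nabla f(\vec v)^\top(\vec w-\vec v)>0$.
\end{lemma}

\begin{proof}
Since $\mathcal D(\vec v)$ is nonempty, it contains an edge direction.
Edge directions keep $d-1$ of the inequalities in $\mathcal A$ tight, and all other nonzero feasible directions keep fewer.
So step~1 picks the direction $\vec u$ of an edge $[\vec v,\vec w]$ with $\nabla f(\vec v)^\top(\vec w-\vec v)>0$, and step~2 leaves in $\mathcal A$ the $d-1$ inequalities tight on this edge.
By convexity, the derivative of $f$ in direction $\vec u$ stays positive along the edge.
Hence step~3 moves to $\vec w$ and adds the only missing index of $\Eq(\vec w)$.
\end{proof}

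\section{An exponential lower bound on the Klee--Minty cube}\label{sec:bound}

We first list the vertices of the cube (Section~\ref{sec:cube}).
We then shrink it and choose an objective for which each vertex sees only its successor in an improving direction (Section~\ref{sec:run}).

\subsection{A cube projecting onto a parabola}\label{sec:cube}

Let $m_i:=2^{d+1-i}-1$, so that $m_{d+1}=0$ and $m_i=2m_{i+1}+1$.
With the convention $z_{d+1}:=0$, define a Klee--Minty cube $\mathcal K$ and a linear function $\ell\colon\R^d\to\R$ by
\[
\mathcal K:=\{\vec z\in\R^d: z_{i+1}\le z_i\le m_i-z_{i+1}\text{ for }i=1,\dots,d\},
\qquad
\ell(\vec z):=\sum_{i=1}^d m_i(z_i-z_{i+1}).
\]
Table~\ref{tab} illustrates the following lemma.

\begin{table}[ht]
\centering
$\begin{array}{r|rrrrrrrr}
z_1&0&1&2&3&4&5&6&7\\
z_2&0&1&2&3&3&2&1&0\\
z_3&0&1&1&0&0&1&1&0\\ \hline
\ell(\vec z)=7z_1-4z_2-2z_3&0&1&4&9&16&25&36&49
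\end{array}$
\caption{The vertices of $\mathcal K$ for $d=3$, one per column.}\label{tab}
\end{table}

\begin{lemma}\label{lem:cube}
The set $\mathcal K$ is a polytope with $2d$ facets and $2^d$ vertices, all nondegenerate.
The vertices can be labeled $\vec z^{(0)},\dots,\vec z^{(2^d-1)}$ so that
\[
z^{(t)}_1=t\qquad\text{and}\qquad\ell(\vec z^{(t)})=t^2 .
\]
\end{lemma}

\begin{proof}
On $\mathcal K$, the lower bounds give $z_i\ge0$ and the upper bounds then give $z_i\le m_i$.
So $\mathcal K$ is bounded.
Moreover, whenever $z_{i+1}\le m_{i+1}$, we have
\begin{equation}\label{eq:gap}
z_{i+1}<m_i-z_{i+1}.
\end{equation}
Thus the two bounds on $z_i$ are never both tight.
A vertex needs $d$ tight inequalities, so it has exactly one from each pair:
\begin{equation}\label{eq:choice}
z_i=z_{i+1}\quad\text{or}\quad z_i=m_i-z_{i+1}\qquad(i=1,\dots,d).
\end{equation}

Conversely, choose one of these two equations for $i=d,\dots,1$ in turn.
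If $z_{i+1}$ runs through $0,\dots,m_{i+1}$, then $z_i$ runs through $0,\dots,m_{i+1}$ under the first choice and through $m_{i+1}+1,\dots,m_i$ under the second.
By induction, the $2^d$ sequences of choices yield each value $z_1\in\{0,\dots,2^d-1\}$ exactly once.
Each resulting point lies in $\mathcal K$ by~\eqref{eq:gap}, and it is a vertex because its tight inequalities determine it.
Each of the $2d$ inequalities is tight at one of these nondegenerate vertices and hence defines its own facet.

Finally, either equation in~\eqref{eq:choice} implies $z_i^2-z_{i+1}^2=m_i(z_i-z_{i+1})$.
Summing over $i$ gives $z_1^2=\ell(\vec z)$.
\end{proof}

\subsection{Active-set on the shrunken cube}\label{sec:run}

Let $h:=4^{-d}$, let $\vec 1$ be the all-ones vector, and put
\[
\mathcal P:=\vec 1+h\mathcal K,\qquad \vec v^{(t)}:=\vec 1+h\vec z^{(t)}.
\]
The polytope $\mathcal P$ does not depend on $\eps$ and lies in $\{\vec x:x_1\ge1\}$.
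By Lemma~\ref{lem:cube}, it is given by $2d$ rational facet inequalities, and its vertices $\vec v^{(t)}$ are nondegenerate.
For $\eps\in(0,1]$, define
\begin{equation}\label{eq:f}
f_\eps(\vec x):=|x_1|^{1+\eps}-(1+\eps)x_1+\gamma\bigl(2x_1-\ell(\vec x)\bigr),
\qquad\gamma:=\tfrac12(1+\eps)\eps h>0.
\end{equation}
This function is convex, continuously differentiable, and of the form $|x_1|^{1+\eps}+\vec c_\eps^\top\vec x$, with $\vec c_\eps$ rational if $\eps$ is.
The term $-(1+\eps)x_1$ removes the slope of $x_1^{1+\eps}$ at $1$, the term $-\gamma\ell(\vec x)$ offsets its quadratic Taylor term at the vertices, and $2\gamma x_1$ is the tilt.

\begin{lemma}\label{lem:sign}
For $t,t+k\in\{0,\dots,2^d-1\}$, we have $\nabla f_\eps(\vec v^{(t)})^\top(\vec v^{(t+k)}-\vec v^{(t)})>0$ if and only if $k=1$.
\end{lemma}

\begin{proof}
By Taylor's formula, $(1+ht)^\eps=1+\eps ht-\frac12\eps(1-\eps)\xi^{\eps-2}h^2t^2$ for some $\xi\ge1$.
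So the derivative of $|x_1|^{1+\eps}-(1+\eps)x_1$ at $v^{(t)}_1=1+ht$ is
\[
(1+\eps)\bigl((1+ht)^\eps-1\bigr)=\gamma(2t-r),\qquad r:=(1-\eps)\,\xi^{\eps-2}\,ht^2 .
\]
Here $0\le r<1$, because $ht^2<1$.
From $\vec v^{(t)}$ to $\vec v^{(t+k)}$, the coordinate $x_1$ changes by $hk$ and $\ell$ changes by $h((t+k)^2-t^2)=hk(2t+k)$, by Lemma~\ref{lem:cube}.
Therefore
\[
\nabla f_\eps(\vec v^{(t)})^\top(\vec v^{(t+k)}-\vec v^{(t)})
=\gamma hk\bigl((2t-r)+2-(2t+k)\bigr)
=\gamma h\,k\,(2-r-k).
\]
This is positive exactly when $0<k<2-r$, that is, when $k=1$.
\end{proof}

The following statement completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:details}
Let $\eps\in(0,1]$.
Under every pivot rule, \textup{\textsc{ActiveSet}}, applied to $f_\eps$ on $\mathcal P$ and started at $\vec v^{(0)}=\vec 1$, visits $\vec v^{(0)},\vec v^{(1)},\dots,\vec v^{(2^d-1)}$ in this order and first reaches a KKT point after $2^d-1$ iterations.
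\end{theorem}

\begin{proof}
Suppose that the method is at $\vec v^{(t)}$ with $\mathcal A=\Eq(\vec v^{(t)})$, as it is initially for $t=0$.
By Lemmas~\ref{lem:step} and~\ref{lem:sign}, a further iteration can only end at $\vec v^{(t+1)}$, with $\mathcal A=\Eq(\vec v^{(t+1)})$.
If $t<2^d-1$, this iteration takes place, since $\vec v^{(t+1)}-\vec v^{(t)}\in\mathcal D(\vec v^{(t)})$ by Lemma~\ref{lem:sign}.
If $t=2^d-1$, there is no vertex at which it could end, so $\mathcal D(\vec v^{(t)})=\emptyset$ and the method stops at a KKT point.
\end{proof}

\section{Future research}

The argument depends on the positive curvature of the objective, through $\gamma>0$, and says nothing about $\eps=0$.
For that case, a recent disproof of the polynomial Hirsch conjecture, which rules out a polynomial pivot rule for the simplex method, is reported in the introduction of~\cite{USO}; we have made no use of it.
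Bach et al.~\cite{BDHM} ask for a superpolynomial lower bound with a concave quadratic objective, where the method may stop inside an edge and Lemma~\ref{lem:step} fails.
We do not know whether that setting has examples as small as the one above.

\begin{question}
Can a concave quadratic objective on a $d$-dimensional polytope with $2d$ facets force $2^{\Omega(d)}$ iterations of \textup{\textsc{ActiveSet}} under every pivot rule?
\end{question}

\end{document}
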